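# Toeplitz Matrices That Attain the Welch Bound: Constructions and Peak-Power Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coherence of a Toeplitz sensing matrix is usually compared with the Welch bound, which ignores the Toeplitz structure. We ask whether an $m\times n$ complex Toeplitz matrix with equal-norm columns, $2\le m<n$, can attain this bound exactly. We give two explicit infinite families that do, one with $n=2m$ and one with $n>m^{3/2}$. We then prove that equality forces the peak-to-average power ratio to be at least a constant times $\min(m,n-m)^{1/10}$, and forces $n=\mathcal O(m^{23/12})$. If the nonzero entries are roots of unity, the exponents improve to $1/2$ and $3/2$, and both are sharp. For unit-modulus entries with arbitrary phases, equality is confined to $n=m+1$ and at most finitely many other sizes. For this class we also prove a coherence bound strictly above the Welch bound whenever $\min(m,n-m)$ is large enough.**

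***Index Terms*—Coherence, Equiangular tight frame, Peak-to-average power ratio, Toeplitz matrix, Welch bound.**

## I. Introduction

In compressed sensing, a sparse vector $\mathbf x\in\mathbb C^n$ is recovered from $m$ measurements $\mathbf y=\mathbf\Phi\mathbf x+\mathbf e$. We assume $2\le m<n$ throughout. An easily computed certificate for recovery is the coherence of the columns $\boldsymbol\phi_0,\dots,\boldsymbol\phi_{n-1}$ of $\mathbf\Phi$,

$$\mu(\mathbf\Phi)=\max_{k\ne l}\frac{|\langle\boldsymbol\phi_k,\boldsymbol\phi_l\rangle|}{\|\boldsymbol\phi_k\|_2\|\boldsymbol\phi_l\|_2}.$$

The Welch bound [1] states that

$$\mu(\mathbf\Phi)\ge\frac Rm,\qquad R=\sqrt{\frac{m(n-m)}{n-1}}.\tag{1}$$

The parameter $R$ satisfies

$$\tfrac12\min(m,n-m)<R^2\le n-m,\qquad R^2<m.\tag{2}$$

We call $\mathbf\Phi$ *Welch-optimal* if its columns have equal norms and equality holds in (1). Such matrices are also known as equiangular tight frames (ETFs).

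Mohaghegh Dolatabadi and Amini [2] designed Toeplitz matrices with unit-modulus entries and cubic phases. They emphasize that the peak-to-average power ratio (PAPR) of their design is 1. They also accept a logarithmic gap to (1) at fixed aspect ratio, since Toeplitz matrices form a small subclass of all matrices. This leaves open whether the subclass imposes any loss at all. Can a Toeplitz matrix be Welch-optimal, and with what PAPR?

### A. Application

Suppose that a pilot $\phi_0,\dots,\phi_{m+n-2}$ is sent through a channel with $n$ taps. The $m$ outputs that depend only on the pilot are obtained by applying a Toeplitz matrix to the taps [3]. Listing its columns from right to left, we have

$$\boldsymbol\phi_k=(\phi_k,\phi_{k+1},\dots,\phi_{k+m-1})^T,\qquad 0\le k<n.\tag{3}$$

Low coherence helps in estimating a sparse channel, while low PAPR allows efficient use of the transmit amplifier. Our question is whether both can be optimal at once.

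### B. Related Works

Random Toeplitz matrices are analyzed in [3]. Deterministic Toeplitz and partial circulant designs appear in [2], [4], [5]. Their guarantees are upper bounds that do not reach (1). We know of no earlier study of equality in (1) for matrices of the form (3). The case $n=m+1$ is elementary: one deletes the last row of a unit-modulus circulant matrix with orthogonal rows, which exists for every $n$ [6].

Without the Toeplitz constraint, optimal coherence and optimal PAPR are compatible. Difference sets give ETFs whose entries are roots of unity, with $n$ as large as $m^2-m+1$ [7]. In general $n\le m^2$, and the range $m^2-m+1<n<m^2$ was recently excluded [8].

The closest constructions to ours are the Steiner ETFs of Fickus, Mixon and Tremain [9], and the ETFs made of several circulant blocks studied by Iverson, Jasper and Mixon [10]. In particular, [10, Example 18] arranges the Steiner ETF of a cyclic projective plane in circulant blocks. A concatenation of circulant blocks is generally not Toeplitz. Our first family chooses the phases and the order of a Steiner ETF so that the whole matrix comes from one pilot. Our second family uses the classical conference-matrix sequences of [11], [12].

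Our lower bounds use the principle that a matrix of small spectral norm cannot correlate strongly with a matrix of low rank. This principle is familiar from Forster's work on sign rank [13]. For unit-modulus pilots, the condition on a single diagonal of the Gram matrix is related to Tabachnikov's bicycle polygons [14], although we need no results about them.

### C. Contributions

Let $P$ denote the PAPR of a column. We prove the following.

1. Welch-optimal Toeplitz matrices exist in size $(q^2+q+1)\times((q+1)^3+1)$ for every prime power $q$. They also exist in size $\frac{q+1}2\times(q+1)$ for every prime power $q\equiv1\pmod4$.
2. Every Welch-optimal Toeplitz matrix satisfies $P>R^{1/5}/5$ and $n<56\,m^{23/12}$. Only finitely many sizes with $n\ge m+2$ can have $P=1$.
3. If the nonzero entries of such a matrix are roots of unity, then $P\ge R/4$ and $n<12\,m^{3/2}$. Our first family has $P=R$ and $n>m^{3/2}$, so both bounds are sharp up to constants.
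4. For sufficiently large $R$, every unit-modulus Toeplitz matrix satisfies $m^2\mu^2\ge R^2+10^{-3}$.

### D. Outline

Section II collects the tools. Section III gives the constructions and then the lower bounds. Section IV presents examples, and Section V concludes.

## II. Mathematical Preliminaries

We write $\mathrm j=\sqrt{-1}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\circ$ denote the spectral norm, the Frobenius norm and the entrywise product. We use two known theorems.

**Theorem 1** ([9], [15]). *Let the columns of $\mathbf\Phi$ have squared norm $m$. Equality holds in (1) if and only if $\mathbf\Phi\mathbf\Phi^*=n\mathbf I$ and all inner products of distinct columns have modulus $R$. In that case $n\le m^2$. If moreover $n\ge m+2$, then $n\le(n-m)^2$.*

The last two assertions are Gerzon's bound for the frame and for its Naimark complement.

**Theorem 2** ([16]). *For a prime power $q$ and $m=q^2+q+1$, there is a set of $q+1$ residues modulo $m$ such that every nonzero residue is a difference of two of them in exactly one way.*

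We also need two elementary lemmas. The first contains the formula for the center of the circle through three points.

**Lemma 1.** *For $x,y,z\in\mathbb C$, put*

$$A=y-x,\quad B=z-y,\quad C=z-x,\quad W=\bar AB-A\bar B,$$

*and let $\alpha=|y|^2-|x|^2$, $\beta=|z|^2-|y|^2$. Then*

$$yW=AB\bar C+\alpha B-\beta A,\tag{4}$$

$$|C|^4\le|A|^4+|B|^4+4\operatorname{Re}(AB\bar C^2).\tag{5}$$

*Proof.* We have $\bar yA+y\bar A=|A|^2+\alpha$ and $\bar yB+y\bar B=\beta-|B|^2$. Multiplying these by $B$ and $A$, respectively, and subtracting gives (4).

Next, $4AB\bar C^2=|C|^4-\xi^2$ with $\xi=(A-B)\bar C$. Since

$$\operatorname{Re}(\xi^2)\le(\operatorname{Re}\xi)^2=(|A|^2-|B|^2)^2\le|A|^4+|B|^4,$$

we obtain (5). □

**Lemma 2.** *Let $X,C^+,C^-$ be positive semidefinite matrices of the same size, and let the diagonal entries of $C^\pm$ be at most $U$. For $C=C^+-C^-$ and any matrix $W$ of that size,*

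$$\Big|\sum_{k,l}X_{kl}\bar C_{kl}W_{kl}\Big|\le U\|X\|\sqrt{\operatorname{rank}W}\,\|W\|_F.$$

*Proof.* The Schur product theorem gives

$$0\preceq X\circ\overline{C^\pm}\preceq\|X\|\,\mathbf I\circ\overline{C^\pm}\preceq U\|X\|\,\mathbf I.$$

Hence $\|X\circ\bar C\|\le U\|X\|$. The sum is bounded by this norm times the nuclear norm of $W$, which is at most $\sqrt{\operatorname{rank}W}\,\|W\|_F$. □

## III. Main Results

### A. Two Welch-Optimal Families

**Theorem 3.** *Let $q$ be a prime power, $m=q^2+q+1$ and $n=(q+2)m$. Let $\{d_1,\dots,d_{q+1}\}\subset\{0,\dots,m-1\}$ be as in Theorem 2, and put $\omega=\exp(\mathrm j2\pi/(q+2))$. Define*

$$\phi_{d_a+tm}=\omega^{at},\qquad 1\le a\le q+1,\quad t\in\mathbb Z,$$

*and let all other $\phi_i$ be zero. Then the matrix (3) is Welch-optimal, with $\mu(\mathbf\Phi)=1/(q+1)$.*

*Proof.* Each column has $q+1$ nonzero entries, all of modulus 1. If $m\nmid l-k$, columns $k$ and $l$ are both nonzero in exactly one position, so their inner product has modulus 1. If $l-k=tm$ with $1\le t\le q+1$, the inner product is $\sum_{a=1}^{q+1}\omega^{-at}=-1$. Thus $\mu(\mathbf\Phi)=1/(q+1)$. Since $n-1=(q+1)^3$ and $n-m=(q+1)m$, this equals $R/m$. □

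The second pilot consists of QPSK symbols, with one strong symbol in every block of length $m$.

**Theorem 4.** *Let $q\equiv1\pmod4$ be a prime power, $m=(q+1)/2$ and $n=2m$. Let $\gamma$ generate $\mathbb F_{q^2}^*$, let $\ell:\mathbb F_{q^2}\to\mathbb F_q$ be $\mathbb F_q$-linear with kernel $\mathbb F_q$, and let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. Define*

$$s_i=\chi(\ell(\gamma^i)),\qquad \phi_i=\sqrt q\,\mathbf 1_{\{m\mid i\}}+s_{2i}+\mathrm j\,s_{2i+m}.$$

*Then the matrix (3) is Welch-optimal, with $\mu(\mathbf\Phi)=1/\sqrt q$.*

*Proof.* The element $\gamma^{2m}$ generates $\mathbb F_q^*$. Therefore $s_{i+2m}=-s_i$, and $s_i=0$ exactly when $2m\mid i$. From $\gamma^{-i}=\gamma^{qi}\gamma^{-2mi}$, $\ell(x^q)=-\ell(x)$ and $\chi(-1)=1$, we get $s_{-i}=(-1)^is_i$. If $2m\nmid e$, the map $x\mapsto(\ell(x),\ell(\gamma^ex))$ is a bijection onto $\mathbb F_q^2$, so

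$$(q-1)\sum_{i=0}^{2m-1}s_is_{i+e}=\sum_{x\in\mathbb F_{q^2}}\chi(\ell(x))\chi(\ell(\gamma^ex))=0.\tag{6}$$

Put $u_i=s_{2i}$, $v_i=s_{2i+m}$ and $b_i=u_i+\mathrm jv_i$. As $m$ is odd, the identities above give $b_{-i}=b_i$ and $b_{i+m}=-b_i$. Also, $b_i=\pm\mathrm j$ if $m\mid i$, and $b_i=\pm1\pm\mathrm j$ otherwise. For $m\nmid d$,

$$\sum_{i\bmod m}b_i\bar b_{i+d}=\sum_{i\bmod m}(u_iu_{i+d}+v_iv_{i+d})+\mathrm j\sum_{i\bmod m}(v_iu_{i+d}-u_iv_{i+d})=0.$$

Here the first sum on the right vanishes by (6) with $e=2d$, and the second by the substitution $i\mapsto-i-d$.

Each column has squared norm $(q+1)+2(m-1)=2q$. For two columns at distance $d$ with $m\nmid d$, only the cross terms with the two spikes remain. Their inner product is $\sqrt q(\pm\bar b_d\pm b_d)$, which has modulus $2\sqrt q$. At distance $m$, the inner product is

$$(\sqrt q\pm\mathrm j)^2-2(m-1)=\pm2\mathrm j\sqrt q.$$

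Hence $\mu(\mathbf\Phi)=1/\sqrt q=R/m$. □

### B. Consequences of Equality

From now on, the columns are scaled to have squared norm $m$. Comparing adjacent columns gives $|\phi_{i+m}|=|\phi_i|$. Thus all columns have the same PAPR $P$ and the same fourth moment $K$, namely

$$P=\max_i|\phi_i|^2,\qquad K=\frac1m\sum_{i=0}^{m-1}|\phi_i|^4,\qquad 1\le K\le P.$$

Let $G_{k,l}=\sum_{i=0}^{m-1}\phi_{k+i}\bar\phi_{l+i}$. This Gram matrix has the same nonzero eigenvalues as $\mathbf\Phi\mathbf\Phi^*$. Moving $s$ steps along its diagonals changes it by

$$Y_s(k,l)=G_{k+s,l+s}-G_{k,l}=\sum_{i=0}^{s-1}\big(\phi_{k+m+i}\bar\phi_{l+m+i}-\phi_{k+i}\bar\phi_{l+i}\big).\tag{7}$$

In particular, $Y_s$ is Hermitian, has zero diagonal, and has rank at most $2s$.

For a Welch-optimal matrix, each off-diagonal of $G$ is a walk on the circle of radius $R$, with steps of length at most $2P$. If the steps are short, we show that these walks must visit three distinct points often. Their increments then determine their positions through (4). This makes $G$ correlate with a low-rank matrix more strongly than its spectral norm permits.

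**Lemma 3.** *Let the matrix (3) be Welch-optimal. After replacing $\phi_i$ by $\theta^i\phi_i$ for a suitable $|\theta|=1$, the pilot extends to an $n$-periodic sequence with $|\phi_{i+m}|=|\phi_i|$ for all $i$. Its autocorrelation $c_d=\frac1n\sum_{k\bmod n}\phi_k\bar\phi_{k+d}$ satisfies*

$$c_0=1,\qquad c_d=0\ \ (0<|d|<m),\qquad |c_d|^2\le1/m\ \ (n\nmid d).\tag{8}$$

*If the nonzero entries are roots of unity up to a common factor, $\theta$ can be taken to be a root of unity.*

*Proof.* Subtract entry $(i,i')$ of $\mathbf\Phi\mathbf\Phi^*=n\mathbf I$ from entry $(i+1,i'+1)$. This gives $\phi_{n+i}\bar\phi_{n+i'}=\phi_i\bar\phi_{i'}$ for $0\le i,i'\le m-2$. Hence $\phi_{n+i}=\lambda\phi_i$ in this range, where $|\lambda|=1$ and $\lambda$ is either 1 or a ratio of two entries.

Choose $\theta^n=\bar\lambda$. The replacement only multiplies rows and columns by unit-modulus numbers, and it makes the pilot periodic. Every window of length $m$ of the periodic sequence is a column, so $|\phi_{i+m}|=|\phi_i|$ for all $i$.

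The first two claims in (8) restate $\mathbf\Phi\mathbf\Phi^*=n\mathbf I$. The third follows from (2) and

$$\frac1n\sum_{k\bmod n}G_{k,k+d}=mc_d.\tag{9}$$

This completes the proof. □

For Welch-optimal matrices we always use this periodic pilot, with indices in $\mathbb Z_n$. Since $|\phi_i|$ has both periods $m$ and $n$, the means of $|\phi_i|^2$ and $|\phi_i|^4$ over $\mathbb Z_n$ are 1 and $K$. For $I\subset\mathbb Z_n$, we write $\mathbb E_If=n^{-2}\sum_{k,l\in I}f(k,l)$, and we omit $I$ when $I=\mathbb Z_n$.

**Lemma 4.** *For a Welch-optimal matrix (3) and an integer $1\le L\le R^2$,*

$$\mathbb E|Y_L|^2\ge2L-\frac{L(L+1)}m\ge L,\tag{10}$$

$$\frac1n\sum_l|Y_L(k,l)|^2\le4\sum_{i=0}^{L-1}|\phi_{k+i}|^2\quad\text{for every }k.\tag{11}$$

*Moreover, $S:=\mathbb E|Y_1|^4\le\min(8P^2,16K^2)$.*

*Proof.* By (2), $L<m$ and $L\le n-m$. Expanding (7) and using (8) gives

$$\mathbb E|Y_L|^2=2L-2\sum_{i,i'=0}^{L-1}|c_{m+i'-i}|^2.$$

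The terms with $i'<i$ vanish. The other $L(L+1)/2$ terms have lags in $[m,n-1]$, so each is at most $1/m$. This proves (10).

For fixed $k$, each of the two sums in (7) has mean square $\sum_{i<L}|\phi_{k+i}|^2$ over $l$, again by (8). This proves (11).

Finally, $|Y_1(k,l)|\le2|\phi_k||\phi_l|$ gives $S\le16K^2$. It also gives $S\le4P^2\,\mathbb E|Y_1|^2\le8P^2$. □

The next lemma bounds the same displacement from above.

**Lemma 5.** *Let the matrix (3) be Welch-optimal and let $L\ge1$. Suppose that every $k\in I\subset\mathbb Z_n$ satisfies*

$$\sum_{i=0}^{L-1}|\phi_{k+i}|^2\le U,\qquad\max_{0\le i<L}|\phi_{k+i}|^2\le V.$$

*If $0<D\le\mathbb E_I|Y_L|^2$, then*

$$D\le\frac{LS}D+\frac{16\,UVL^{3/2}}R.\tag{12}$$

*Proof.* Put $f(s)=\mathbb E_I|Y_s|^4$ and $F=\max_{1\le s\le L}f(s)$. Fix $1\le s<L$, and apply Lemma 1 entrywise on $I\times I$ with

$$x=G_{k,l},\qquad y=G_{k+s,l+s},\qquad z=G_{k+s+1,l+s+1}.\tag{13}$$

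Then $A=Y_s$, $C=Y_{s+1}$, and $B$ is a shift of $Y_1$. By Theorem 1, $\alpha=\beta=0$. Thus $yW=AB\bar C$, and (5) gives

$$f(s+1)\le f(s)+S+4\,|\mathbb E_I(y\bar CW)|.\tag{14}$$

The matrix $y$ is a principal submatrix of $G$, so it is positive semidefinite with norm at most $n$. By (7), $C$ is a difference of positive semidefinite matrices with diagonal entries at most $U$. Since rank is submultiplicative under entrywise products, $\operatorname{rank}W\le2\cdot2s\cdot2=8s$.

On the diagonal, $W=0$. Off the diagonal, $|W|=|ABC|/R\le2V|A||C|/R$. The Cauchy–Schwarz inequality therefore gives $\|W\|_F\le2nV\sqrt F/R$. Lemma 2 now yields

$$|\mathbb E_I(y\bar CW)|\le2UV\sqrt{8s}\,\sqrt F/R.$$

We sum (14), using $f(1)\le S$ and $\sum_{s<L}\sqrt s\le\frac23L^{3/2}$, to obtain

$$F\le LS+16\,UVL^{3/2}\sqrt F/R.$$

Dividing by $\sqrt F$ and using $\sqrt F\ge\mathbb E_I|Y_L|^2\ge D$ proves (12). □

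### C. Peak Power with Arbitrary Entries

**Theorem 5.** *Every Welch-optimal Toeplitz matrix satisfies*

$$P>\frac{R^{1/5}}5,\qquad K>\frac{R^{1/6}}{26}.$$

*If $P=1$, then $R<130$.*

*Proof.* For the first bound, take $L=\lceil16P^2\rceil\le17P^2$. If $L>R^2$, the bound is immediate. Otherwise, (10) allows us to use (12) with $I=\mathbb Z_n$, $D=L$, $U=LP$ and $V=P$. Since $S\le L/2$, we find

$$R\le32P^2L^{3/2}\le32\cdot17^{3/2}P^5<(5P)^5.$$

For the second bound, take $L=\lceil128K^2\rceil\le129K^2$. Again we may assume $L\le R^2$. Define

$$\kappa_k=\Big(\frac1L\sum_{i=0}^{L-1}|\phi_{k+i}|^4\Big)^{1/2},\qquad I=\{k:\kappa_k\le16K\}.$$

The mean of $\kappa_k^2$ is $K$, so $\frac1n\sum_{k\notin I}\kappa_k\le1/16$. The right side of (11) is at most $4L\kappa_k$. Hence the rows outside $I$ contribute at most $L/4$ to $\mathbb E|Y_L|^2$, and the same holds for the columns. We can therefore use (12) with $D=L/2$, $U=16KL$ and $V=16K\sqrt L$. Since $2S\le L/4$, we find

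$$R\le2^{14}K^2L^2\le2^{14}\cdot129^2K^6<(26K)^6.$$

Finally, suppose that $P=1$ and $R\ge130$. Then $m>130^2$, so $\mathbb E|Y_4|^2\ge7.99$ by (10). Taking $I=\mathbb Z_n$, $L=U=4$ and $V=1$ in (12) gives

$$7.99\le\frac{32}{7.99}+\frac{512}{130}<7.95,$$

a contradiction. □

**Corollary 1.** *Every Welch-optimal Toeplitz matrix satisfies $n<56\,m^{23/12}$. In particular, for large $m$, no ETF with $m^2$ or $m^2-m+1$ columns is Toeplitz.*

*Proof.* The matrices $(\boldsymbol\phi_k\boldsymbol\phi_k^*-\mathbf I)/m$ have Frobenius Gram matrix

$$(1-\mu^2)\mathbf I-(1/m-\mu^2)\mathbf 1\mathbf 1^T\preceq\mathbf I.$$

By Bessel's inequality, the squares of their upper-left entries $(|\phi_k|^2-1)/m$ sum to at most 1. That is, $n(K-1)\le m^2$. Together with $n\le m^2$, this gives

$$n\le2m^2/K.\tag{15}$$

We may assume $n\ge2m$, so that $R^2>m/2$. Theorem 5 then gives $n<52\cdot2^{1/12}m^{23/12}<56\,m^{23/12}$. □

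**Corollary 2.** *Only finitely many sizes with $n\ge m+2$ can admit a Welch-optimal Toeplitz matrix with entries of constant modulus. With arbitrary entries, the same holds among the sizes with $n\ge m+2$ and $\gcd(m,n)=1$.*

*Proof.* If $P=1$, then Theorem 1, (2) and Theorem 5 give $n\le\min(m,n-m)^2<4\cdot130^4$. If $\gcd(m,n)=1$, then $|\phi_i|$ has two coprime periods, so $P=1$. □

The second assertion covers prime $n$, which is the setting of [2].

### D. Sharp Bounds for Roots of Unity

The following bounds do not depend on the order of the roots.

**Theorem 6.** *Suppose that the nonzero entries of a Welch-optimal Toeplitz matrix are roots of unity, up to a common factor. Then*

$$P\ge R/4,\qquad n<12\,m^{3/2}.$$

*If no entry is zero, then $n=m+1$ or $n\le273$.*

*Proof.* Let each column have $r$ nonzero entries. Then $K=P=m/r$, so $(R/P)^2$ is rational. Put $a_k=\phi_k\bar\phi_{k+1}$ and $x_k=G_{k,k+1}$. Each $a_k/P$ is zero or a root of unity, and

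$$|x_k|=R,\qquad x_{k+1}-x_k=a_{k+m}-a_k,\qquad|a_{k+m}|=|a_k|.$$

By (8) and (9), the $x_k$ have mean zero. If they take only two values, these values are antipodal. Some step then has length $2R$, which gives $P\ge R$.

Otherwise, the walk $(x_k)$ has three distinct values $x,y,z$ such that $\{x,y\}$ and $\{y,z\}$ are steps. For distinct complex numbers $u,v$ of equal modulus,

$$\frac{v-u}{\bar v-\bar u}=-\frac{uv}{|u|^2}.$$

Applying this to both descriptions of a nonzero step gives $x_kx_{k+1}/R^2=a_ka_{k+m}/P^2$, which is a root of unity. Hence $\zeta=z/x$ is a root of unity different from 1.

The number $\xi=(z-x)/P$ is a sum of four roots of unity, and

$$\xi\bar\xi=(R/P)^2(1-\zeta)(1-\bar\zeta).\tag{16}$$

This identity holds in a cyclotomic field, whose automorphisms commute with complex conjugation. Since $1-\zeta$ is a nonzero algebraic integer, one of its conjugates has modulus at least 1. All conjugates of $\xi$ have modulus at most 4. Applying the corresponding automorphism to (16) gives $R/P\le4$.

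For $n\ge2m$, (15) now gives $n\le8m^2/R<12\,m^{3/2}$. For $n<2m$, this bound is trivial.

If no entry is zero, then $P=1$. The number $\nu=R^2=|G_{0,1}|^2$ is a rational algebraic integer, so it is an integer at most 16. Suppose $n\ge m+2$. Then $\nu-1=(m-1)(n-m-1)/(n-1)>0$, and

$$(m-\nu)(n-m-\nu)=\nu(\nu-1).$$

Both factors on the left are positive integers, so their sum is at most $\nu(\nu-1)+1$. Thus $n\le\nu^2+\nu+1\le273$. □

The matrices of Theorem 3 have $P=m/(q+1)=R$ and $n=(q+1)^3+1>m^{3/2}$. Therefore, neither exponent in Theorem 6 can be improved.

### E. A Lower Bound Above the Welch Bound

The argument of Lemma 5 tolerates small deviations from equality. This gives a coherence bound for the whole unit-modulus class considered in [2].

**Theorem 7.** *There is an absolute constant $R_0$ such that every Toeplitz matrix with unit-modulus entries and $R\ge R_0$ satisfies*

$$\mu(\mathbf\Phi)^2\ge\frac{n-m}{m(n-1)}+\frac1{1000\,m^2}.$$

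*Proof.* Suppose instead that $m^2\mu^2=R^2+\Gamma$ with $0\le\Gamma<10^{-3}$, along a sequence of matrices with $R\to\infty$. By (2), $m\to\infty$, $n-m\to\infty$ and $\mu\to0$.

Put $E=\mathbf\Phi\mathbf\Phi^*-n\mathbf I$, and let $h_{kl}=m^2\mu^2-|G_{k,l}|^2\ge0$ for $k\ne l$. From $\|G\|_F=\|\mathbf\Phi\mathbf\Phi^*\|_F$ we get

$$\|E\|_F^2+\sum_{k\ne l}h_{kl}=n(n-1)\Gamma.\tag{17}$$

In particular, $\|G\|\le2n$. The pilot need not be periodic, so we put $N=n-10$ and now let $\mathbb E$ denote the mean over $0\le k,l<N$. Let $\mathbf r_i=(\phi_{k+i})_{0\le k<N}$.

We first recover (10). Adjacent entries on a diagonal of $E$ differ by at most 2. If $|E_{i,i'}|=e$ with $i,i'<10$, then at least $\min(m-10,e/4)$ entries of $E$ have modulus at least $e/2$. By (17), this forces $e=o(n)$. Thus the Gram matrix of $\mathbf r_0,\dots,\mathbf r_9$ is $N\mathbf I+o(N)$.

Split $[0,N)$ into $\lfloor N/m\rfloor\ge1$ blocks of length $m$ and a remainder $J$, so that $|J|\le N/2$. For $i,i'<10$, each block contributes an off-diagonal entry of $G$ to $\langle\mathbf r_i,\mathbf r_{m+i'}\rangle$. The blocks together contribute at most $N\mu=o(N)$. Bessel's inequality, applied to the restriction of $\mathbf r_{m+i'}$ to $J$, gives

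$$\sum_{i<10}|\langle\mathbf r_i,\mathbf r_{m+i'}\rangle|^2\le\big(\tfrac12+o(1)\big)N^2.$$

Expanding (7), we obtain $\mathbb E|Y_{10}|^2\ge20-10-o(1)$. Hence $\mathbb E|Y_{10}|^4\ge100-o(1)$.

For the opposite bound, apply Lemma 1 to (13) with $1\le s\le9$. We have $|A|\le2s$, $|B|\le2$ and $|C|\le2s+2$. Since $\mathbb E|B|^2=2-2|\langle\mathbf r_s,\mathbf r_{m+s}\rangle|^2/N^2\le2$, we have $\mathbb E|B|^4\le8$. Likewise, $\mathbb E|Y_1|^4\le8$. By (17), both $\mathbb E|\alpha|$ and $\mathbb E|\beta|$ are at most $2\Gamma+o(1)$.

It follows from (4) that $\mathbb E|yW|=\mathcal O(1)$. By (17), $|y|\ge R/2$ for all but a fraction $\mathcal O(R^{-2})$ of the pairs. As $W$ is bounded, we get $\mathbb E|W|^2=o(1)$. Lemma 2, with $U=10$, $\|y\|\le2n$ and $\operatorname{rank}W\le72$, then gives $\mathbb E(y\bar CW)=o(1)$. Consequently, (4) and (5) yield

$$\mathbb E|Y_{s+1}|^4\le\mathbb E|Y_s|^4+8+32(s+1)^2\Gamma+o(1).$$

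Summing over $s$ gives $100\le80+12288\,\Gamma+o(1)$, which contradicts $\Gamma<10^{-3}$. □

## IV. Examples

For $q=2$ and the difference set $\{0,1,3\}$, Theorem 3 gives a $7\times28$ matrix with coherence $1/3$. One period of the pilot is obtained by reading the following array row by row:

$$\begin{matrix}1&1&0&1&0&0&0\\ \mathrm j&-1&0&-\mathrm j&0&0&0\\ -1&1&0&-1&0&0&0\\ -\mathrm j&-1&0&\mathrm j&0&0&0\end{matrix}$$

For $q=5$ and suitable $\gamma$ and $\ell$, Theorem 4 gives a $3\times6$ matrix with coherence $1/\sqrt5$. Its pilot has the period

$$(\sqrt5+\mathrm j,\ 1+\mathrm j,\ -1-\mathrm j,\ \sqrt5-\mathrm j,\ -1-\mathrm j,\ 1+\mathrm j).$$

Table I compares Theorem 3 with the two coherence values reported in [2]. Our values are exact, so no simulation is needed.

**Table I: Coherence and PAPR of Toeplitz designs.**

| Design | $m$ | $n$ | Coherence | PAPR |
|---|---|---|---|---|
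| Cubic phase [2] | 90 | 269 | 0.271 | 1 |
| Theorem 3, $q=8$ | 73 | 730 | $1/9$ | $73/9$ |
| Cubic phase [2] | 130 | 389 | 0.217 | 1 |
| Theorem 3, $q=9$ | 91 | 1001 | $1/10$ | $91/10$ |

In each pair, the new matrix has fewer rows, more columns and less than half the coherence, at the cost of a higher PAPR. For a shorter channel, one can keep any set of consecutive columns without increasing the coherence.

## V. Conclusion

Toeplitz matrices with equal-norm columns can attain the Welch bound exactly, even with more than $m^{3/2}$ columns. Equality, however, requires a PAPR that grows polynomially in $\min(m,n-m)$. When the nonzero entries are roots of unity, our bounds on the PAPR and on the number of columns are sharp up to constants.

Two points remain open. For arbitrary entries, we do not know whether the exponents $1/5$ and $23/12$ can be replaced by $1$ and $3/2$. We have also not decided whether any of the finitely many sizes allowed by Corollary 2 actually occurs.
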